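\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Polynomial-time recovery and worst-case hardness\\ for the Hadamard decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hadamard decomposition writes a matrix as the element-wise product of $p$ matrices of rank $r$. It reaches rank $r^p$ with the storage of a rank-$pr$ factorization, but it has so far been computed by local methods with no global guarantee. In this paper, we give a polynomial-time algorithm that recovers, to any precision, all the factors of an $n$-by-$n$ product of Gaussian low-rank matrices, provided that $r\geq 3$ and $n\geq r^2(p\log n)^{C_0}$ for an absolute constant $C_0$. The required size is polynomial in $p$, so the result applies to full-rank matrices, even when $r^p$ is exponential in a power of $n$. The algorithm computes the singular value decomposition (SVD) of the element-wise logarithm, separates the factors by solving a few eigenvalue problems, and refines them at a linear rate. We also show that an assumption on the input is needed: deciding whether a binary matrix is the Hadamard product of two rank-$r$ matrices is complete for the existential theory of the reals, and hence NP-hard. This answers a question of Ciaperoni, Gionis and Mannila.
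\end{abstract}

\section{Introduction}

Low-rank models owe much of their success to the fact that they can be computed. Given $X\in\R^{n\times n}$ and a rank $r$, the problem
\[
\min_{W\in\R^{n\times r},\,H\in\R^{r\times n}}\|X-WH\|_F^2
\]
is not convex, yet the singular value decomposition (SVD) solves it in polynomial time. The price is that $WH$ has rank at most $r$, which makes it a poor model for matrices whose singular values decay slowly.

\paragraph*{The Hadamard decomposition}
One can reach much higher ranks by multiplying low-rank matrices entry by entry:
\begin{equation}\label{eq:model}
X\approx (W_1H_1)\circ(W_2H_2)\circ\dots\circ(W_pH_p),\qquad W_k\in\R^{n\times r},\ H_k\in\R^{r\times n}.
\end{equation}
The right-hand side has as many parameters as a factorization of rank $pr$, and its rank can be as large as $r^p$. This model was studied in algebraic geometry~\cite{FOW}, used to compress neural networks~\cite{FedPara}, and proposed for data analysis in~\cite{CGM}. Wertz, Vandaele and Gillis~\cite{WVG} designed a block-coordinate descent (BCD) method for it and extended the method to $p>2$. They showed that the $n$-by-$n$ identity is a product of $O(\log n)$ matrices of rank at most three. They also observed that, as $n$ and $p$ grow, BCD started at random stops finding these decompositions. Riemannian methods followed in~\cite{GSSV1,JCM}. None of these methods is known to find an exact decomposition when one exists. The complexity of deciding whether one exists was asked in~\cite{CGM}, and is listed as open in~\cite[A-Open9]{SCM}.

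The closest guarantees concern other models. For tensors of order at least three, Oneto and Vannieuwenhoven~\cite{OV} obtain the Hadamard factors from a unique decomposition into $r^p$ rank-one terms. A matrix has no such unique decomposition. For the model $X=|WH|^{\circ q}$, which has a single low-rank matrix, Gillis et al.~\cite{GSSV2} prove NP-hardness and solve generic instances in time $2^{O(r^3)}n^2$. For~\eqref{eq:model}, the high rank is itself the obstacle: as soon as $r^p\geq n$, a generic product is invertible, and its row and column spaces say nothing about the factors.

\paragraph*{Contribution and outline}
In this work, we
(i)~give a polynomial-time algorithm that recovers the factors of a random Hadamard product whenever $r\geq 3$ and $n\geq r^2(p\log n)^{C_0}$,
(ii)~show that it is stable under small relative errors in the entries, and
(iii)~prove that the exact problem is $\exists\R$-complete in the worst case, already for two factors and a binary input.
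To the best of our knowledge, (i) is the first global recovery guarantee for~\eqref{eq:model}, even for $p=2$.

Section~\ref{sec:algo} states the recovery theorem and describes the algorithm. Section~\ref{sec:hard} treats the worst case, and Section~\ref{sec:concl} discusses what remains open. The proofs are in the appendix.

\section{A provable algorithm for the Hadamard decomposition}\label{sec:algo}

The factors in~\eqref{eq:model} can be permuted, and a row or column scaling can be moved from one factor to another. Recovery is understood up to these operations. We count operations on real numbers, with logarithms, square roots and SVDs as primitives.

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ such that the following holds. Let $n,p\geq2$ and $r\geq3$ satisfy
\begin{equation}\label{eq:size}
n\geq r^2(p\log n)^{C_0}.
\end{equation}
Let $X=(W_1H_1)\circ\dots\circ(W_pH_p)$, where all entries of the $W_k$ and $H_k$ are independent standard normal variables. Let $X'_{ij}=X_{ij}e^{\xi_{ij}}$, where the $\xi_{ij}$ are arbitrary with $|\xi_{ij}|\leq\eta\leq n^{-1/2}$. Given $X'$, $p$, $r$ and $\delta\in(0,1)$, with probability at least $1-1/n$, Alg.~\ref{alg:init} followed by Alg.~\ref{alg:refine} runs in time polynomial in $n$ and $\log(1/\delta)$, and its output satisfies the following.
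\begin{enumerate}
\item There are a permutation $\pi$ and invertible diagonal matrices $D_k,D_k'$ such that, with $A_k=D_kW_{\pi(k)}H_{\pi(k)}D_k'$,
\[
\|\hat U_k\hat V_k^T-A_k\|_F\leq\big(\delta+(p\log n)^6\eta\big)\|A_k\|_F\quad\text{for all }k.
\]
\item If $\eta=0$, then $\hat X=(D\hat U_1\hat V_1^TD')\circ(\hat U_2\hat V_2^T)\circ\dots\circ(\hat U_p\hat V_p^T)$ satisfies $|\hat X_{ij}-X_{ij}|\leq\delta|X_{ij}|$ for all $i,j$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:prelim}--\ref{app:refine}.
\end{proof}

For fixed $p$, condition~\eqref{eq:size} allows every rank up to $\sqrt n/\mathrm{polylog}(n)$. For $p=2$ this is, up to logarithms, the whole range $r^2\leq n$. For $p\geq3$ it goes well beyond $r=n^{1/p}$, where $X$ becomes invertible. For fixed $r$, it allows $n^{c}$ factors for some constant $c>0$.

Table~\ref{tab:notation} summarizes the notation. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix, and $\oslash$ is the element-wise division.

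\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$u_i^k$, $v_j^k$ & Row $i$ of $W_k$ and column $j$ of $H_k$, normalized; they are independent and uniform on the sphere\\
$U_k$, $V_k$ & The $n$-by-$r$ matrices with rows $u_i^k$ and $v_j^k$\\
$G^k=(g_{ij}^k)$ & The matrix $\sqrt r\,U_kV_k^T$, whose entries have variance one\\
$\phi(t)$ & $\log|t|-\E\log|\ip uv|$, for independent uniform unit vectors $u,v\in\R^r$\\
$\Lambda$, $\eps$, $d$ & $\Lambda=p\log n$, \ $\eps=r/\sqrt n$, \ $d=p(r-1)(r+2)/2$\\
$\sigma_0$, $\sigma_1$ & $\sigma_0^2=2(r-1)/(r^2(r+2))$, \ $\sigma_1^2=1/(r(r+2))$\\
$[A]$ & $\sqrt{r/n}\,\|A\|$ for $A\in\R^{n\times r}$, so that $[U_k]\approx1$\\
$\clip_s$ & Element-wise projection onto $[-s,s]$\\
\hline
\end{tabular}
\vspace{3pt}
\caption{Notation.}
\label{tab:notation}
\end{table}

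The algorithm consists of a spectral initialization and a local refinement, as is customary in matrix completion~\cite{KMO} and phase retrieval~\cite{CC}. It also borrows two known ideas: the eigenvectors of a kernel matrix on the sphere sample spherical harmonics (see, e.g.,~\cite{AD}), and a random contraction separates the components of a third-order tensor~\cite{LRA}.

\subsection{Initialization}

\subsubsection{SVD of the logarithm}
Let $L$ be the matrix $\log|X'|$ with its row and column means removed. It is close to
\[
\Phi_{ij}=\sum_{k=1}^p\phi(\ip{u_i^k}{v_j^k}).
\]
Each term of this sum has full rank, but its dominant part is quadratic in $u_i^k$ and in $v_j^k$. The dimensions of these parts add up, whereas the ranks in~\eqref{eq:model} multiply. As a result, the $d\approx pr^2/2$ leading right singular vectors of $L$ approximately sample the functions $\sum_k (v^k)^TS_kv^k$, where the $S_k$ are symmetric with zero trace.

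\subsubsection{Separating the factors}
The SVD returns an unknown basis of this space, in which the $p$ factors are mixed. To separate them, we multiply by a suitable function and diagonalize. For $F\in\R^{n\times q}$ and $h\in\R^n$, let
\[
M(F,h)=\tfrac1nF^T\Diag\big(\clip_{\Lambda^2}(h)\big)F,\qquad \Top_s(F,h)=FQ,
\]
where the columns of $Q$ are orthonormal eigenvectors for the $s$ largest eigenvalues of $M(F,h)$, in decreasing order. Write $t_k=\ip{u_1^k}{v^k}$. Multiplication by the first row of $L$ singles out the functions $t_k\ip{w}{v^k}$, up to constants. A second multiplication singles out the span of the $p$ functions $t_k^2-1/r$, and a third one separates them. A last one gives, for each $k$, the vectors $t_kv^k$, hence the directions of the $v_j^k$; see Alg.~\ref{alg:init}. The function \texttt{Transfer} then estimates $U_k$ and $V_k$ in the same basis, with an error that is small in every row.

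\begin{algorithm}[h]
\caption{Initialization}\label{alg:init}
\SetKwFunction{Transfer}{Transfer}
\SetKwProg{Fn}{Function}{:}{}
$L\gets\Pi\,(\log|X'|)\,\Pi$, where $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$; \ $h\gets L(1,:)^T$\;
$F_2\gets\sqrt n\,\times$ (the $d$ leading right singular vectors of $L$)\;
$F_1\gets\Top_{pr}(F_2,h)$\;
$F_0\gets\Top_{p}(F_1,\frac1nF_1F_1^Th)$\;
Among $n$ uniform random unit vectors $x\in\R^p$, keep the one that maximizes the smallest gap between the eigenvalues of $M(F_0,F_0x)$\;
$(h_1,\dots,h_p)\gets\Top_p(F_0,F_0x)$\;
\For{$k\gets1$ \KwTo $p$}{
 Choose the sign of $h_k$ so that the eigenvalue of largest modulus of $M(F_1,h_k)$ is positive\;
 $N\gets\Top_r(F_1,h_k)$; \ $Z_k\gets\sqrt r\,\big(\sigma_0h_k+\frac1r\mathbf 1,\ \sigma_1N(:,2{:}r)\big)$\;
 $V_k'\gets Z_k$ with each row $z$ divided by $\max(\|z\|,\eps^{2/5})$\;
 $U_k^0\gets$ \Transfer{$L,V_k'$}; \ $V_k^0\gets$ \Transfer{$L^T,U_k^0$}\;
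}
\Fn{\Transfer{$L,V'$}}{
 \For{$i\gets1$ \KwTo $n$}{
  $U'(i,:)\gets$ unit eigenvector for the largest eigenvalue of $\frac rnV'^T\Diag(L(i,:))V'$\;
 }
 \Return $U'$\;
}
\end{algorithm}

\subsection{Refinement}

The entries of a product of many factors have very heavy tails, so we also refine in the logarithmic scale. The variable is $\theta=(\hat a,\hat b,\hat U_1,\hat V_1,\dots,\hat U_p,\hat V_p)$ with $\hat a,\hat b\in\R^n$, and we fit $L$ by
\[
\cL(\theta)_{ij}=\hat a_i+\hat b_j+\sum_{k=1}^p\phi(\ip{\hat u_i^k}{\hat v_j^k}),
\]
starting from $\theta^0=(0,0,U_1^0,V_1^0,\dots,U_p^0,V_p^0)$. To remove the symmetries of the model, we only move in the subspace $\cT$ of the directions $\Delta=(\dot a,\dot b,\dot U_1,\dot V_1,\dots)$ such that
\[
\textstyle\sum_i\dot a_i=0,\qquad \dot U_k(i,:)\perp U_k^0(i,:),\qquad \dot V_k(j,:)\perp V_k^0(j,:),\qquad \dot U_k^TU_k^0=0\qquad\text{for all }i,j,k.
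\]
We use two norms. The norm $\|\cdot\|_n$ is the Frobenius norm, divided by $\sqrt n$ for $\theta$ and its blocks, and by $n$ for $n$-by-$n$ matrices. Adjoints and projections refer to it. The norm $\|\Delta\|_\diamond$ is the largest of the quantities $|\dot a_i|$, $|\dot b_j|$, $\|\dot u_i^k\|$, $\|\dot v_j^k\|$, $[\dot U_k]$ and $[\dot V_k]$.

Let $\tau=\Lambda^{-2}$, $\rho=\eps^{1/50}$ and $\hat G^k=\sqrt r\,\hat U_k\hat V_k^T$. Let $\Omega(\theta)$ be the binary matrix that marks the entries where $|\hat g^k_{ij}|\geq\tau/2$ for all $k$. The residual and the Jacobian on these entries are
\[
R(\theta)=\Omega(\theta)\circ\clip_1(\cL(\theta)-L),\qquad
J_\theta\Delta=\Omega(\theta)\circ\Big(\dot a\mathbf 1^T+\mathbf 1\dot b^T+\sum_k\dot G_\theta^k\oslash\hat G^k\Big),
\]
where $\dot G^k_\theta=\sqrt r(\dot U_k\hat V_k^T+\hat U_k\dot V_k^T)$. Both are zero on the unmarked entries. Alg.~\ref{alg:refine} is the corresponding projected gradient method.

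\begin{algorithm}[h]
\caption{Refinement}\label{alg:refine}
$\theta\gets\theta^0$\;
\For{$\lceil2\Lambda^8\log(n^{30}/\delta)\rceil$ iterations}{
 $\theta\gets\theta-\Lambda^{-6}P_{\cT}J_\theta^*R(\theta)$\;
 \While{one of the quantities that define $\|\theta-\theta^0\|_\diamond$ exceeds $2\rho$}{
  Project $\theta$ onto the convex set where this quantity is at most $\rho$, then onto $\theta^0+\cT$\;
 }
}
$N\gets X'\oslash\big((\hat U_1\hat V_1^T)\circ\dots\circ(\hat U_p\hat V_p^T)\big)$; \ $D\gets\Diag(N(:,1))$; \ $D'\gets\Diag(N(1,:))/N_{11}$\;
\Return $\hat U_1,\hat V_1,\dots,\hat U_p,\hat V_p,D,D'$\;
\end{algorithm}

The singularity of the logarithm helps the analysis. Near the zeros of one factor, that factor dominates the Jacobian, so the $p$ factors can be controlled one at a time.

\subsection{Complexity analysis}

Alg.~\ref{alg:init} computes one $n$-by-$n$ SVD and $O(pn)$ smaller eigendecompositions. A gradient step of Alg.~\ref{alg:refine} needs $O(pn^2r)$ operations and one linear projection. A pass through the inner loop clips one entry, one row, or the singular values of one $n$-by-$r$ matrix, and applies the linear projection. We show in Appendix~\ref{app:refine} that this loop stops after at most $4n^2$ passes.

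\section{Worst-case complexity}\label{sec:hard}

The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations with integer coefficients has a real solution. It contains NP~\cite{SCM}. Hence the next result shows that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm solves the exact problem on all inputs.

\begin{theorem}\label{th:hard}
Given a matrix $X$ with entries in $\{0,1\}$ and an integer $r$, deciding whether $X$ is the Hadamard product of two real matrices of rank at most $r$ is $\exists\R$-complete. This remains true when $\rank(X)=r^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

The proof starts from the identity matrix of size $r^2$. Besides the Kronecker decomposition of~\cite{WVG}, it has many others, because a different basis of $\R^r$ can be used in each diagonal block. We add rows and columns that tie these bases together so that they describe a configuration of points and lines.

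\section{Conclusion}\label{sec:concl}

We showed that the Hadamard decomposition is $\exists\R$-complete in the worst case, and that random instances can be solved in polynomial time. Recovery does not require the product to have low rank: a size of $r^2$ times a polynomial in $p$ and $\log n$ is enough.

Theorem~\ref{th:main} has several limitations. The exponent $C_0$ given by our proof is large, and we have not tested the algorithm numerically. The theorem assumes Gaussian factors of equal rank, and small multiplicative noise. It excludes $r=2$, for which both the separation step and the local analysis degenerate. It would also be interesting to know whether recovery is possible in polynomial time for $r\gg\sqrt n$, and whether BCD converges when it is started from Alg.~\ref{alg:init}.

\appendix

We first collect sampling estimates. We then analyze the initialization and the refinement, which proves Theorem~\ref{th:main}. The last part proves Theorem~\ref{th:hard} and is independent of the others.

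\subsection{Sampling estimates}\label{app:prelim}

The letter $C$ and the symbol $O(\cdot)$ involve absolute constants, and $\tO(x)$ is a quantity of norm at most $\Lambda^Cx$. By~\eqref{eq:size}, we have $\Lambda>4$, $n\geq4^{C_0}$ and $\eps\leq\Lambda^{-C_0/2}$. We choose $C_0$ last. We may therefore assume that $n$ is large, and that each expression $\tO(\eps^c)$ below is smaller than any prescribed fixed power of $1/\Lambda$. We write ``w.h.p.'' for ``with probability $1-O(n^{-10})$''. The proof uses $O(n^3)$ such events, and all statements about the sample are made on their intersection.

For independent uniform unit vectors $u,v$, put $t=\ip uv$ and $g=\sqrt r\,t$. Then $t^2$ has the law $\mathrm{Beta}(\frac12,\frac{r-1}2)$. Uniformly in $r\geq3$, the variable $g$ is subgaussian, and its density is bounded above on $\R$ and bounded below on $[-1,1]$. Hence, w.h.p.,
\begin{equation}\label{eq:range}
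n^{-20}\leq|g^k_{ij}|\leq C\sqrt{\log n}\qquad\text{for all }i,j,k.
\end{equation}
When we sample a function of $g$ of size $O(|\log|g||+g^2)$, such as $\phi$, we tacitly set it to zero outside this range. This changes no sampled value, makes the function $O(\log n)$, and changes it by $O(n^{-9})$ in $L^2$. That error is negligible in all the expectations below.

\begin{lemma}\label{lem:sample}
Let $s\leq n$, $\beta>0$ and $\vartheta=\beta\sqrt{(\log n)/n}$.
\begin{itemize}
\item[(a)] Let $(B_j,f_j)$, $j\leq n$, be i.i.d., where $B_j$ is a linear map from a separable Hilbert space to $\R^s$, $\|B_j\|\leq\beta$, $f_j\in[-1,1]$ and $\|\E B_j^*B_j\|\leq\sigma^2$. Then, w.h.p., $\|\frac1n\sum_jf_jB_j^*B_j-\E f_1B_1^*B_1\|=O(\sigma\vartheta+\vartheta^2)$.
\item[(b)] Let $K(x,y)$ be an $s$-by-$s$ matrix with $\|K(x,y)\|\leq\beta$, and let $(x_i)_{i\leq n}$ and $(y_j)_{j\leq n}$ be independent i.i.d.\ samples. Let $\|K\|$ be the $L^2$ norm of the operator $f\mapsto\E_yK(\cdot,y)f(y)$. Then, w.h.p., the block matrix $\frac1n(K(x_i,y_j))_{i,j}$ has norm at most $\|K\|+O(\vartheta)$.
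\end{itemize}
\end{lemma}
\begin{proof}
We use the matrix Bernstein inequality~\cite[Theorem~7.7.1]{Tropp}: if the $Z_j$ are independent, centered and symmetric, with $\|Z_j\|\leq\ell$ and $\sum_j\E Z_j^2\preceq S$, then
\[
\mathbb P\Big(\big\|\textstyle\sum_jZ_j\big\|\geq x\Big)\leq 8\,\dfrac{\tr S}{\|S\|}\exp\Big(\dfrac{-x^2/2}{\|S\|+\ell x/3}\Big)\qquad\text{for }x\geq\|S\|^{1/2}+\ell/3.
\]
For (a), take $\ell=2\beta^2$ and $S=n\beta^2\E B_1^*B_1+\beta^4P$, where $P$ is a rank-one orthogonal projector. Then $\|S\|\leq n\beta^2\sigma^2+\beta^4$ and $\tr S/\|S\|\leq n^2+1$, which gives the claim. The bound does not depend on the dimension, so it extends to Hilbert spaces by finite-dimensional projection.

For (b), apply (a) to $B_if=\E_yK(x_i,y)f(y)$. The operator $K_1f=n^{-1/2}(B_if)_i$ then has norm at most $\|K\|+O(\vartheta)$. Next, condition on the $x_i$ and apply (a) to $B'_jz=n^{-1/2}\sum_iK(x_i,y_j)^Tz_i$, for which $\E B_j'^*B_j'=K_1K_1^*$.
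\end{proof}

Let $y(v)=(vv^T-I/r)/c_r$ with $c_r^2=2/(r(r+2))$. In the Euclidean space of traceless symmetric matrices, this vector has mean zero, identity covariance and constant norm. Let $Y_V\in\R^{n\times d}$ have the rows $y_j=(y(v_j^1),\dots,y(v_j^p))$, and define $Y_U$ in the same way. Lemma~\ref{lem:sample}(a) with $B_j=(1,y_j^T)$ gives
\begin{equation}\label{eq:Y}
\tfrac1nY_V^TY_V=I+\tO(\eps),\qquad \tfrac1n\textstyle\sum_jy_j=\tO(\eps).
\end{equation}
For a unit vector $w$, we have $r\ip wv^2=1+rc_r\ip{y(v)}{ww^T}$ and $rc_r\leq\sqrt2$. Therefore
\begin{equation}\label{eq:L4}
\tfrac rnV_k^TV_k=I+\tO(\eps),\qquad \tfrac1n\textstyle\sum_jr^2\ip{w}{v_j^k}^4\leq9\quad\text{for all unit vectors }w.
\end{equation}
The same bounds hold for the $u_i^k$. Finally, centering removes the norms of the rows of $W_k$ and of the columns of $H_k$, so that $L=\Pi(\Phi+\xi)\Pi$. The row and column means of $\Phi$ are $\tO(n^{-1/2})$ by Lemma~\ref{lem:sample}(a). Hence
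\begin{equation}\label{eq:L}
L_{ij}=\Phi_{ij}+a_i+b_j+\xi_{ij},\qquad a_i,b_j=\tO(n^{-1/2}),\qquad L_{ij}=O(\Lambda).
\end{equation}

\subsection{Analysis of the initialization}\label{app:init}

Let $\cF$ be a finite-dimensional space of functions of $(v^1,\dots,v^p)$, with the $L^2$ inner product. We say that a matrix $F$ \emph{represents} $\cF$ if $F=\bar F+\tO(\eps\sqrt n)$, where the columns of $\bar F$ contain the values of an orthonormal basis of $\cF$ at the $n$ points $(v_j^1,\dots,v_j^p)$. Let $\cF_2$ be the space spanned by the coordinates of $y(v^1),\dots,y(v^p)$.

We use the theorems of Davis--Kahan and Wedin~\cite{SS} in the following form. If a group of eigenvalues of a symmetric matrix, or of singular values of a matrix, is separated from the others by a gap $\Lambda^{-O(1)}$, then a perturbation of size $\tO(\eps)$ changes an orthonormal basis of the associated subspace by $\tO(\eps)$, up to an orthogonal change of basis.

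\begin{lemma}\label{lem:svd}
The matrix $F_2$ represents $\cF_2$, and $\|L\|\leq2n/r$.
\end{lemma}
\begin{proof}
By the Funk--Hecke formula, the operator with kernel $|\ip uv|^s$ vanishes on the spherical harmonics of odd degree, and multiplies those of degree $2m$ by $\E|t|^s\prod_{l=0}^{m-1}\frac{s-2l}{s+r+2l}$; see, e.g.,~\cite{Rubin}. Differentiating at $s=0$, we find that the kernel $\phi(\ip uv)$ has the eigenvalues
\[
\frac{(-1)^{m-1}}r\prod_{l=1}^{m-1}\frac{2l}{r+2l}\qquad\text{in degree }2m\geq2,
\]
and zero in the other degrees. Hence
\begin{equation}\label{eq:expansion}
\phi(t)=\tfrac1r\ip{y(u)}{y(v)}+\psi(t)=\tfrac{r+2}{2}\big(t^2-\tfrac1r\big)+\psi(t),
\end{equation}
where the kernel $\psi$ vanishes in degrees $0$ and $2$ and has operator norm $\frac2{r(r+2)}\leq\frac2{5r}$. The kernel $\sum_k\psi(\ip{u^k}{v^k})$ has the same norm, because its terms act on the centered functions of independent variables, which form orthogonal subspaces.

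Write $\frac rn\Phi=AB^T+N$ with $A=Y_U/\sqrt n$ and $B=Y_V/\sqrt n$. Lemma~\ref{lem:sample}(b) gives $\|N\|\leq\frac25+\tO(\eps)$. Now condition on the $u_i^k$, and apply Lemma~\ref{lem:sample}(a) to the row vectors $(\sqrt n\,N(:,j)^T,y_j^T)$. Here $\beta=\tO(r)$, and $\sigma=O(1)$ by the bound on $K_1$ in the proof of part (b). The off-diagonal block of the empirical second moment is $NB$, and its expectation is zero. Thus $NB=\tO(\eps)$ and, by symmetry, $A^TN=\tO(\eps)$.

By~\eqref{eq:Y}, $A$ and $B$ are within $\tO(\eps)$ of matrices $A_0$ and $B_0$ with orthonormal columns. By~\eqref{eq:L}, $\frac rn(L-\Phi)=\tO(\eps)$. We obtain
\[
\tfrac rnL=A_0B_0^T+(I-A_0A_0^T)N(I-B_0B_0^T)+\tO(\eps).
\]
The sum of the first two terms has $d$ singular values equal to $1$, and the others are at most $1/2$. Wedin's theorem concludes the proof.
\end{proof}

We now condition on $u_1^1,\dots,u_1^p$, and put $t_k=\ip{u_1^k}{v^k}$ and $f_k=(t_k^2-1/r)/\sigma_0$. The space $\cF_2$ is the orthogonal sum over $k$ of
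\[
\cH_0^k=\R f_k,\qquad \cH_1^k=\{t_k\ip w{v^k}/\sigma_1: w\perp u_1^k\},\qquad \cH_2^k=\{(v^k)^TSv^k: S=S^T,\ Su_1^k=0,\ \tr S=0\}.
\]
Here $f_k$ has norm one, and the parametrization of $\cH_1^k$ by $w$ is an isometry. Let $\cF_0=\bigoplus_k\cH_0^k$ and $\cF_1=\bigoplus_k(\cH_0^k\oplus\cH_1^k)$. For a function $h$, let $T_h$ be the operator on $\cF_2$ defined by $\ip f{T_hf'}=\E[hff']$.

\begin{lemma}\label{lem:mult}
If $h$ is a centered function of $t_k$, then $T_h$ vanishes on $\cH^l_m$ for $l\neq k$, and is scalar on each of $\cH_0^k,\cH_1^k,\cH_2^k$.
\begin{itemize}
\item For $h=\phi(t_k)$, the three scalars are $\mu+1-\frac1r$, $\mu+1$ and $\mu$, where $\mu=-\frac1r-\frac1{r+2}$.
\item For $h=f_k$, the first two scalars are $2\kappa$ and $\kappa$, where $\kappa=\frac{2(r-2)}{r(r+4)\sigma_0}\in[\frac15,3]$.
\end{itemize}
\end{lemma}
\begin{proof}
The first claim follows from independence. Write $v^k=t_ku_1^k+\sqrt{1-t_k^2}\,v'$, where $v'$ is a uniform unit vector orthogonal to $u_1^k$ and independent of $t_k$. The elements of $\cH_m^k$ are the products of $q_m(t_k)$ with a spherical harmonic of degree $m$ in $v'$, where $q_0=t^2-1/r$, $q_1=t\sqrt{1-t^2}$ and $q_2=1-t^2$. Hence $T_h$ acts on $\cH_m^k$ as the scalar $\E[hq_m^2]/\E[q_m^2]$.

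Under the weights $q_1^2$ and $q_2^2$, the law of $t^2$ becomes $\mathrm{Beta}(\frac32,\frac{r+1}2)$ and $\mathrm{Beta}(\frac12,\frac{r+3}2)$. Under these laws, the means of $\phi$ are $\mu+1$ and $\mu$, and the means of $t^2-\frac1r$ are $\frac{2(r-2)}{r(r+4)}$ and $\frac{-4}{r(r+4)}$. The scalar on $\cH_0^k$ follows from $\tr T_h=0$, which holds because $\|y(v)\|$ is constant, and from the dimensions $1$, $r-1$ and $(r-2)(r+1)/2$.
\end{proof}

\begin{lemma}\label{lem:separate}
After relabeling the factors, there are orthogonal matrices $O_k$ and diagonal sign matrices $S_k$ such that $[V_k'-S_kV_kO_k]=\tO(\eps^{1/10})$.
\end{lemma}
\begin{proof}
We follow Alg.~\ref{alg:init}.
\begin{enumerate}
\item \emph{The matrix $F_1$.} By~\eqref{eq:L}, the first row of $L$ is not clipped. By Lemmas~\ref{lem:sample}(a) and~\ref{lem:svd}, $M(F_2,h)$ is within $\tO(\eps)$ of the matrix of $\sum_kT_{\phi(t_k)}$. By Lemma~\ref{lem:mult}, the $pr$ largest eigenvalues of this operator correspond to $\cF_1$, with a gap of at least $2/3$. Hence $F_1$ represents $\cF_1$.

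\item \emph{A perturbation bound.} Let $F$ represent $\cF\subseteq\cF_1$. Let $f=\sum_k\alpha_kf_k$ with $|\alpha_k|\leq1$, let $\bar f\in\R^n$ contain its sampled values, and let $h'=\bar f+\tO(\eps\sqrt n)$. We claim that $M(F,h')$ is within $\tO(\eps)$ of the matrix of the form $T_f$ on $\cF$.

First, replacing $F$ by $\bar F$ costs $\tO(\eps)$, thanks to the clipping. Second, the entries of $\bar f$ are $O(\Lambda)$ by~\eqref{eq:range}, so clipping only brings $h'$ closer to $\bar f$. A function of norm one in $\cF_1$ has sampled values $\sum_k(g_{1j}^k\sqrt r\ip{w_k}{v_j^k}-\ip{w_k}{u_1^k})$ with $w_k=O(1)$. By~\eqref{eq:range} and~\eqref{eq:L4}, their empirical fourth moment is $\tO(1)$. By Cauchy--Schwarz, replacing $\clip(h')$ by $\bar f$ therefore costs $\tO(\eps)$. Third, $M(\bar F,\bar f)$ is within $\tO(\eps)$ of its expectation, uniformly in $\alpha$, by Lemma~\ref{lem:sample}(a) applied to each $f_k$.

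\item \emph{The matrix $F_0$.} By~\eqref{eq:expansion}, the projection of $\sum_k\phi(t_k)$ onto $\cF_1$ is $\alpha\sum_kf_k$ with $\alpha=\frac{r+2}2\sigma_0\in[\frac12,1]$. By Lemma~\ref{lem:sample}(a) with $B_j=(1,y_j^T)$, the vector $\frac1nF_1F_1^Th$ is within $\tO(\eps\sqrt n)$ of the sampled values of this projection. By step 2 and Lemma~\ref{lem:mult}, $F_0$ represents $\cF_0$.

\item \emph{The vectors $h_k$.} For a uniform $x$, the vector $F_0x$ approximates $\sum_k\alpha_kf_k$ with $(\alpha_k)$ uniform on the unit sphere. The corresponding eigenvalues on $\cF_0$ are the $2\kappa\alpha_k$. With probability at least $1/2$, their gaps are all at least $1/(Cp^3)$. So the selected $x$ has gaps of at least this order w.h.p. After relabeling, $h_k$ represents $\cH_0^k$, that is, it approximates $\pm f_k$.

\item \emph{The matrices $Z_k$.} On $\cF_1$, the operator $T_{f_k}$ has the eigenvalue $2\kappa$ on $\cH_0^k$, the eigenvalue $\kappa$ on $\cH_1^k$, and zero elsewhere. Hence the sign rule selects $+f_k$, and $N(:,2{:}r)$ represents $\cH_1^k$. Since $\sigma_0,\sigma_1=O(1/r)$, we get
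\[
Z_k=\Diag(G^k(1,:))V_kO_k+E,\qquad [E]=\tO(\eps),
\]
where $O_k$ is orthogonal with first column $u_1^k$.

\item \emph{Normalization.} Let $\nu=\eps^{2/5}$, $m_j=\max(\|Z_k(j,:)\|,\nu)$, $s_j=\mathrm{sign}(g_{1j}^k)$ and $x_j=g^k_{1j}/m_j-s_j$. Then
\[
V_k'-\Diag(s)V_kO_k=\Diag(x)V_kO_k+\Diag(m)^{-1}E.
\]
The last term has $[\,\cdot\,]$-norm $\tO(\eps^{3/5})$. We have $|x_j|\leq\|E(j,:)\|/\nu+\mathbf 1\{|g_{1j}^k|\leq\nu\}$, and also $x_j=\tO(1/\nu)$. Moreover, $\frac1n\|E\|_F^2\leq[E]^2$, and w.h.p.\ a fraction $O(\nu)$ of the indices satisfy $|g^k_{1j}|\leq\nu$. Thus $\frac1n\sum_jx_j^4=\tO(\eps^2/\nu^4+\nu)=\tO(\eps^{2/5})$. By Cauchy--Schwarz and~\eqref{eq:L4}, $[\Diag(x)V_k]=\tO(\eps^{1/10})$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:transfer}
Let the rows of $V'$ have norm at most one, and let $[V'-SV_kO]\leq\gamma$, where $S$ is a diagonal sign matrix, $O$ is orthogonal and $\eps\leq\gamma\leq\eps^{1/30}$. Then $U'=\emph{\texttt{Transfer}}(L,V')$ satisfies $U'=S'U_kO+E$, where $S'$ is a diagonal sign matrix, and both $[E]$ and the norms of the rows of $E$ are $\tO(\sqrt\gamma)$.
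\end{lemma}
\begin{proof}
We drop the index $k$. The function \texttt{Transfer} ignores the signs of the rows of $V'$ and commutes with $O$, so we may take $S=I$ and $O=I$. By~\eqref{eq:expansion}, $r\,\E[\Phi_{ij}v_jv_j^T\mid u_i^1,\dots,u_i^p]=u_iu_i^T-I/r$. By~\eqref{eq:L} and Lemma~\ref{lem:sample}(a) with $B_j=\sqrt r\,v_j^T$,
\[
\tfrac rnV'^T\Diag(L(i,:))V'=u_iu_i^T-I/r+E_i'+E_i'',\qquad E_i'=\tO(\eps/\sqrt r),\qquad E_i''=\tfrac rn\textstyle\sum_jL_{ij}(v_j'v_j'^T-v_jv_j^T).
\]
Since $L_{ij}=O(\Lambda)$, we have $E_i''=\tO(\gamma)$. Put $E_i=E_i'+E_i''$. The leading eigenvector of $u_iu_i^T+E_i$ is $u_i'=s_i'u_i+\tO(\gamma)$ for a sign $s_i'$, with eigenvalue $\lambda_i=1+\tO(\gamma)$. This bounds the rows of $E$. The eigenvalue equation also gives
\[
u_i'=(s_i'+\tO(\gamma))\,u_i+E_iu_i'/\lambda_i .
\]
For a unit vector $w$, we have $|\ip w{E_iu_i'}|\leq\|E_iw\|$. So it remains to show that $\sum_i\|E_iw\|^2=\tO(\gamma n/r)$. This is clear for the $E_i'$. For the $E_i''$, put $x_j=v_j'-v_j$, so that $\|x_j\|\leq2$ and $\sum_j\|x_j\|^2\leq\gamma^2n$. Using $\|L\|\leq2n/r$, then Cauchy--Schwarz and~\eqref{eq:L4},
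\[
\sum_i\|E_i''w\|^2\leq4\sum_j\big\|\ip{x_j}wv_j'+\ip{v_j}wx_j\big\|^2\leq8\,\frac{\gamma^2n}r+8\,(2\gamma\sqrt n)\,\frac{3\sqrt n}r=O(\gamma n/r).\qedhere
\]
\end{proof}

We apply Lemma~\ref{lem:transfer} twice, the second time with rows and columns exchanged. We then absorb the rotations $O_k$ and the signs into the vectors $u_i^k$ and $v_j^k$. This does not change $\Phi$. The sampling inequalities used below are proved for the original vectors, and they are invariant under these changes. With $\bar\theta=(a,b,U_1,V_1,\dots,U_p,V_p)$, we have shown that
\begin{equation}\label{eq:init}
L=\cL(\bar\theta)+\xi,\qquad \|\theta^0-\bar\theta\|_\diamond\leq\gamma_0:=\Lambda^C\eps^{1/40}.
\end{equation}

\subsection{Analysis of the refinement}\label{app:refine}

We first show that the affine space in which Alg.~\ref{alg:refine} moves contains an exact solution.

\begin{lemma}\label{lem:gauge}
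There is $\theta^*\in\theta^0+\cT$ with $\|\theta^*-\theta^0\|_\diamond\leq\rho$ and $\cL(\theta^*)=\cL(\bar\theta)$. Each of its factors $U_k^*V_k^{*T}$ is obtained from $U_kV_k^T$ by scaling the rows and columns by numbers $1+O(\gamma_0)$.
\end{lemma}
\begin{proof}
We drop the index $k$. For a small traceless $r$-by-$r$ matrix $E$, let
\[
D_E=\Diag\big(1/\ip{(I+E)u_i}{u_i^0}\big),\qquad U_E=D_EU(I+E)^T,\qquad F(E)=\tfrac rn(U_E-U^0)^TU^0.
\]
Each row of $U_E-U^0$ is orthogonal to the corresponding row of $U^0$, so $F(E)$ is traceless. By~\eqref{eq:init}, $F(0)=O(\gamma_0)$. The derivative in a traceless direction $H$ is
\begin{align*}
F'(E)H&=\tfrac rnHU^TD_EU^0-\tfrac rn(I+E)U^TD_E^2\Diag(\ip{Hu_i}{u_i^0})U^0\\
&=H-\tfrac rn\textstyle\sum_i\ip{Hu_i}{u_i}u_iu_i^T+O\big((\gamma_0+\|E\|)\|H\|\big).
\end{align*}
Substituting $u_iu_i^T=I/r+c_ry(u_i)$ and using~\eqref{eq:Y}, we find
\[
\tfrac rn\textstyle\sum_i\ip{Hu_i}{u_i}u_iu_i^T=\frac{H+H^T}{r+2}+\tO(\eps\|H\|_F/r).
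\]
Since $r\geq3$, it follows that $\|F'(E)H-H\|\leq\frac12\|H\|$ when $\|E\|$ is below an absolute constant. Hence $E\mapsto E-F(E)$ is a contraction of a ball of radius $O(\gamma_0)$, and $F$ has a zero $E$ in this ball.

Take $U^*=U_E$. Take for $V^*$ the matrix $V(I+E)^{-1}$, with its rows scaled so that $\ip{v_j^*}{v_j^0}=1$. Subtract the logarithms of all the scaling factors from $a$ and $b$, and move a constant from $a$ to $b$ so that $\sum_ia_i^*=0$. The resulting point is within $O(p\gamma_0)\leq\rho$ of $\theta^0$.
\end{proof}

For a direction $\Delta$, let $\dot G^k=\sqrt r(\dot U_kV_k^T+U_k\dot V_k^T)$. The next lemma is the core of the local analysis. It states that a perturbation of a factor, unless it is a symmetry, is visible on the entries where this factor almost vanishes. Let
\[
\omega(g)=\frac{\mathbf 1\{\tau\leq|g|\leq2\tau\}}{\mathbb P(\tau\leq|g|\leq2\tau)}=O(1/\tau),\qquad \omega^k=(\omega(g^k_{ij}))_{i,j}.
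\]

\begin{lemma}\label{lem:band}
Suppose that $\dot u_i^k\perp u_i^k$ and $\dot v_j^k\perp v_j^k$ for all $i,j$. Put $z_k=\|(\dot U_k,\dot V_k)\|_n$ and $\Gamma_k=\frac{\sqrt r}n\|\dot U_k^TU_k\|_F$. Then $z_k\leq C\big(\|\sqrt{\omega^k}\circ\dot G^k\|_n+\Gamma_k\big)$.
\end{lemma}
\begin{proof}
We drop the index $k$. Let $K(u,v)=(r-1)\,\omega(g)\,(v-tu)(u-tv)^T$. Expanding the square gives
\begin{equation}\label{eq:square}
\frac{r-1}r\|\sqrt\omega\circ\dot G\|_n^2=\frac{r-1}{n^2}\sum_{i,j}\omega_{ij}\big(\ip{\dot u_i}{v_j}^2+\ip{u_i}{\dot v_j}^2\big)+\frac2{n^2}\sum_{i,j}\dot u_i^TK(u_i,v_j)\dot v_j .
\end{equation}
For a unit vector $x\perp u$, we have $(r-1)\E_v[\omega\ip xv^2]=\E[\omega(1-t^2)]\in[1-2\tau^2,1]$. By Lemma~\ref{lem:sample}(a), applied to each row and each column, the first term on the right of~\eqref{eq:square} is at least $0.99z^2$. The same identity and Cauchy--Schwarz give $\|K\|\leq1$. We need a better bound outside the symmetries.

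The operator $K$ acts on the tangent vector fields of the sphere and commutes with the orthogonal group. For $r\geq3$, the complex square-integrable tangent fields are the orthogonal sum of the following irreducible and pairwise inequivalent representations~\cite{Folland}. For each $m\geq1$, there is the space of gradients of the spherical harmonics of degree $m$, and the space of divergence-free tangent fields whose components are harmonic homogeneous polynomials of degree $m$. By Schur's lemma, $K$ is scalar on each of them.

To compute the scalars, write $v=(t,x_2,\dots,x_r)$, $\zeta=t+\mathrm ix_2$ and $w=e_1+\mathrm ie_2$. The two spaces of degree $m$ contain the fields
\[
\zeta^{m-1}(w-\zeta v)\qquad\text{and}\qquad\zeta^{m-1}(\zeta e_3-x_3w),
\]
whose values at $e_1$ are $\mathrm ie_2$ and $e_3$. Applying $K$ and evaluating at $u=e_1$, we find the scalars
\[
-\mathrm i(r-1)\,\E\big[\omega\,x_2\,\zeta^{m-1}(1-t\zeta)\big]\qquad\text{and}\qquad-(r-1)\,\E\big[\omega\,x_3^2\,\zeta^{m-1}\big].
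\]
By the symmetry $v\mapsto-v$, the first one vanishes for odd $m$ and the second one for even $m$. We have $|\zeta|\leq1$, and $t^2\leq4\tau^2/r$ on the support of $\omega$. For $m\geq4$, the first scalar has modulus at most
\[
(1+2\tau)(r-1)\E[\omega(t^2+x_2^2)^2]\leq\tfrac3{r+1}+O(\tau).
\]
For $m\geq3$, the second one has modulus at most $(r-1)\E[\omega x_3^2(t^2+x_2^2)]\leq\frac1{r+1}+O(\tau)$. Both bounds are below $0.8$.

Two spaces remain: the first one for $m=2$, and the second one for $m=1$. They have an orthonormal basis of fields $f_q(v)=(I-vv^T)A_qv$, $1\leq q\leq r^2-1$. The $A_q$ are mutually orthogonal, and are either traceless symmetric with $\|A_q\|_F^2=r+2$, or skew-symmetric with $\|A_q\|_F^2=r$. Thus
\[
K(u,v)=\textstyle\sum_q\lambda_qf_q(u)f_q(v)^T+K'(u,v),\qquad|\lambda_q|\leq1,\qquad\|K'\|\leq0.8 .
\]
By invariance, $\sum_qf_q(v)f_q(v)^T=(r+1)(I-vv^T)$, so $K'(u,v)=\tO(r)$ pointwise. By Lemma~\ref{lem:sample}(b), the contribution of $K'$ to~\eqref{eq:square} has modulus at most $0.81z^2$. For the other part,
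\[
\sum_q\Big(\frac1n\sum_i\ip{\dot u_i}{f_q(u_i)}\Big)^2=\frac1{n^2}\sum_q\ip{\dot U^TU}{A_q}^2\leq\frac{r+2}r\,\Gamma^2 ,
\]
and the analogous sum for $\dot V$ is $O(z^2)$ because $[V]\leq2$. So~\eqref{eq:square} is at least $0.18z^2-C\Gamma z$, which proves the lemma.
\end{proof}

Let $\cN=\{\theta\in\theta^0+\cT:\|\theta-\theta^0\|_\diamond\leq2\rho\}$. Every $\theta\in\cN$ is within $3\rho$ of $\bar\theta$ and of $\theta^*$ in the norm $\|\cdot\|_\diamond$. For $n$-by-$r$ matrices, we have $\|\sqrt rAB^T\|_n\leq\|A\|_n[B]$. Hence, for $\theta\in\cN$,
\begin{equation}\label{eq:Gdot}
\|\dot G^k\|_n=O(\|\Delta\|_n),\qquad\|\dot G_\theta^k-\dot G^k\|_n=O(\rho\|\Delta\|_n).
\end{equation}

\begin{lemma}\label{lem:jac}
For all $\theta\in\cN$ and $\Delta\in\cT$, we have $\Lambda^{-1}\|\Delta\|_n\leq\|J_\theta\Delta\|_n\leq\Lambda^3\|\Delta\|_n$.
\end{lemma}
\begin{proof}
Since $\|\dot G^k_\theta\|_n=O(\|(\dot U_k,\dot V_k)\|_n)$, the norm of $J_\theta$ is $O(\sqrt p/\tau)$, which gives the upper bound. For the lower bound, let $\chi$ be the binary matrix that marks the entries where $|g_{ij}^k|\geq\tau$ for all $k$. Put
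\[
\dot C=\dot a\mathbf 1^T+\mathbf 1\dot b^T,\qquad\bar J\Delta=\chi\circ\Big(\dot C+\sum_k\dot G^k\oslash G^k\Big).
\]
\begin{enumerate}
\item \emph{Directions orthogonal to the true vectors.} Suppose that $\sum_i\dot a_i=0$, and that $\Delta$ satisfies the hypothesis of Lemma~\ref{lem:band} for all $k$. Put $x=\|\dot C\|_n=\|(\dot a,\dot b)\|_n$, $z^2=\sum_kz_k^2$, $\Gamma=\sum_k\Gamma_k$ and $y=\|\bar J\Delta\|_n$.

Let $w_{ij}\geq0$ be a fixed function of $(|g_{ij}^1|,\dots,|g_{ij}^p|)$ that is bounded by $\tO(1)$. Lemma~\ref{lem:sample}(a), applied to each row and each column, gives
\[
\|\sqrt w\circ\dot G^l\|_n^2\leq C(\E w+\tO(\eps))\,z_l^2,\qquad\|\sqrt w\circ\dot C\|_n^2\leq C(\E w+\tO(\eps))\,x^2 .
\]
We use the weight $\omega^k$, of mean $1$; the weights $1-\chi$ and $\omega^k(1-\chi)$, of mean $O(p\tau)$; and the weights $\chi/(g^l)^2$ and $\omega^k\chi/(g^l)^2$ with $l\neq k$, of mean $O(1/\tau)$. On the support of $\omega^k$ we have $|g_{ij}^k|\leq2\tau$, and
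\[
\chi\circ\dot G^k=G^k\circ\Big(\bar J\Delta-\chi\circ\dot C-\chi\circ\sum_{l\neq k}\dot G^l\oslash G^l\Big).
\]
Therefore $\|\sqrt{\omega^k}\circ\dot G^k\|_n\leq C(\sqrt\tau\,y+\tau x+\sqrt{p\tau}\,z)$. We insert this in Lemma~\ref{lem:band} and sum the squares over $k$. We also bound $\dot C$ directly from the definition of $\bar J$. This gives
\[
z\leq C\big(\sqrt{p\tau}\,y+\sqrt p\,\tau x+p\sqrt\tau\,z+\Gamma\big),\qquad x\leq y+C\sqrt{p/\tau}\,z+C\sqrt{p\tau}\,x .
\]
The second inequality yields $x\leq2y+C\sqrt{p/\tau}\,z$. We substitute it in the first one. Since $p\sqrt\tau=1/\log n$ is small, we get $z\leq C(\sqrt{p\tau}\,y+\Gamma)$, and then $\|\Delta\|_n\leq Cp\,y+\tO(\Gamma)$.

\item \emph{Directions in $\cT$.} Let $\Delta\in\cT$, and project each $\dot u_i^k$ and $\dot v_j^k$ onto the orthogonal complement of $u_i^k$ and $v_j^k$, respectively. By~\eqref{eq:init}, this changes $\Delta$ by at most $\rho\|\Delta\|_n$. Before the projection, $\dot U_k^TU_k=\dot U_k^T(U_k-U_k^0)$, so after it $\Gamma_k=O(\rho\|\Delta\|_n)$. As $\bar J$ has norm $\tO(1)$, step 1 gives $\|\bar J\Delta\|_n\geq\|\Delta\|_n/(Cp)$.

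\item \emph{From $\bar J$ to $J_\theta$.} Every row and every column of $\hat G^k-G^k$ has norm $O(\rho\sqrt n)$. Call an entry bad if $|\hat g^k_{ij}-g^k_{ij}|>\sqrt\rho$ for some $k$. Then each row and each column has a fraction $O(p\rho)$ of bad entries. By Cauchy--Schwarz and~\eqref{eq:L4}, used in each row for the terms in $\dot a,\dot U_k$ and in each column for those in $\dot b,\dot V_k$, the restriction of $\bar J\Delta$ to the bad entries has norm $\tO(\rho^{1/4}\|\Delta\|_n)$. The other entries marked by $\chi$ are also marked by $\Omega(\theta)$. On them, $J_\theta\Delta-\bar J\Delta$ has norm $\tO(\sqrt\rho\|\Delta\|_n)$ by~\eqref{eq:Gdot}. Hence $\|J_\theta\Delta\|_n\geq\big(\frac1{Cp}-\tO(\rho^{1/4})\big)\|\Delta\|_n\geq\|\Delta\|_n/\Lambda$.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:rem}
For $\theta\in\cN$ and $\Delta=\theta-\theta^*$, we have $\|R(\theta)-J_\theta\Delta\|_n\leq\tO(\rho)\|\Delta\|_n+\eta$.
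\end{lemma}
\begin{proof}
Since $L=\cL(\theta^*)+\xi$ and clipping is $1$-Lipschitz, we may assume that $\xi=0$. Let
\[
E^k=\hat G^k-\sqrt r\,U_k^*V_k^{*T}=\sqrt r(\dot U_k\hat V_k^T+U_k^*\dot V_k^T).
\]
As in~\eqref{eq:Gdot}, $\|E^k-\dot G^k\|_n=O(\rho\|\Delta\|_n)$. On an entry marked by $\Omega(\theta)$,
\[
(\cL(\theta)-L)_{ij}=\dot a_i+\dot b_j-\sum_k\log|1-E^k_{ij}/\hat g^k_{ij}|.
\]
Define, for this entry,
\[
s=|\dot a_i|+|\dot b_j|+\frac2\tau\sum_k|\dot G^k_{ij}|,\qquad s'=\frac2\tau\sum_k\big(|(E^k-\dot G^k)_{ij}|+|(\dot G^k_\theta-\dot G^k)_{ij}|\big).
\]
We claim that $|(R(\theta)-J_\theta\Delta)_{ij}|\leq C(s^2+s')$. If $s+s'\leq1/4$, there is no clipping and this is Taylor's formula. Otherwise, the left-hand side is at most $1+s+s'$, and $s\geq1/8$ or $s'\geq1/8$, so the claim holds again.

The matrix of the $s'$ has norm $\tO(\rho\|\Delta\|_n)$. By~\eqref{eq:L4}, the mean of $s^4$ over all entries is at most $\tO(1)$ times
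\[
\frac1n\sum_i\Big(\dot a_i^4+\dot b_i^4+\sum_k\big(\|\dot u_i^k\|^4+\|\dot v_i^k\|^4\big)\Big)\leq9\rho^2\|\Delta\|_n^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that an iteration of Alg.~\ref{alg:refine} starts at $\theta\in\cN$, which is true for the first one, and let $\Delta=\theta-\theta^*\in\cT$. The gradient step replaces $\Delta$ by
\[
\Delta^+=(I-\Lambda^{-6}P_\cT J_\theta^*J_\theta)\Delta-\Lambda^{-6}P_\cT J_\theta^*\big(R(\theta)-J_\theta\Delta\big).
\]
By Lemmas~\ref{lem:jac} and~\ref{lem:rem},
\[
\|\Delta^+\|_n\leq\big(1-\tfrac12\Lambda^{-8}\big)\|\Delta\|_n+\Lambda^{-3}\eta .
\]
All the convex sets of the inner loop contain $\theta^*$. The first projection of each pass moves $\theta$ by at least $\rho/\sqrt n$, so each pass decreases $\|\theta-\theta^*\|_n^2$ by at least $\rho^2/n$. Hence the loop ends at a point of $\cN$ and does not increase the error. Since $\|\theta^0-\theta^*\|_n\leq1$, after $m$ iterations we have
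\[
\|\theta-\theta^*\|_n\leq\exp\big(-\tfrac12m\Lambda^{-8}\big)+2\Lambda^5\eta\leq2 .
\]
In particular, each inner loop has at most $4n/\rho^2\leq4n^2$ passes, and the running time is polynomial. At the end, $\|\theta-\theta^*\|_n\leq\delta n^{-30}+2\Lambda^5\eta$.

Let $A_k=U_k^*V_k^{*T}$. By Lemma~\ref{lem:gauge}, it is one of the true factors with its rows and columns scaled, and $\|A_k\|_F\geq n/(2\sqrt r)$ by~\eqref{eq:L4}. Moreover, $\|\hat U_k\hat V_k^T-A_k\|_F=O(\|\theta-\theta^*\|_n\,n/\sqrt r)$. This proves the first claim.

Now let $\eta=0$. By~\eqref{eq:range}, each entry of $\hat U_k\hat V_k^T$ has a relative error $O(\delta n^{-9})$ with respect to $A_k$. The matrix $X\oslash(A_1\circ\dots\circ A_p)$ has rank one, so the matrix $N$ of Alg.~\ref{alg:refine} has an entry-wise relative error $O(\delta n^{-8})$ with respect to a rank-one matrix. Hence $\hat X_{ij}/X_{ij}=N_{i1}N_{1j}/(N_{11}N_{ij})\in[1-\delta,1+\delta]$.
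\end{proof}

\subsection{Reduction from the representability of matroids}\label{app:hard}

It is $\exists\R$-complete to decide whether a matroid of rank three, given by its bases, is representable over $\R$, that is, whether there are vectors in $\R^3$ whose linearly independent triples are exactly the bases. This goes back to Mn\"ev~\cite{Mnev}; see~\cite{KMM} for a proof. We may assume that the matroid has no loops and no parallel elements. We call its elements \emph{points} and its flats of rank two \emph{lines}. Two points lie on a unique line, no line contains all the points, and a triple is a basis if and only if it is not contained in a line.

We use the following known reformulation; see, e.g.,~\cite[Lemmas~2.3 and~2.4]{GSSV1}. A matrix $X$ is the Hadamard product of two matrices of rank at most $r$ if and only if $X_{ij}=\ip{x_i}{y_j}$ for some tensors $x_i,y_j\in\R^r\otimes\R^r$ of rank at most one. We also use that the sum of two rank-one tensors has rank at most one if and only if their left factors are parallel or their right factors are parallel.

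\begin{proof}[Proof of Theorem~\ref{th:hard}]
The problem is a system of polynomial equations, so it belongs to $\exists\R$, as noted in~\cite{CGM,SCM}. Let us prove hardness.

\emph{Construction.} A \emph{slot} is a pair $e=(P,\ell)$ formed by a point and a line. Let $r\geq9$ be the number of slots. Put $s(e)=2$ if $P\in\ell$, and $s(e)=1$ otherwise. A \emph{cell} is a pair $(s,e)$ with $1\leq s\leq r$, so there are $r^2$ cells. We select some pairs of distinct cells. The \emph{row links} are
\begin{itemize}
\item all pairs of cells in the same slot, and
\item the pairs $\{(1,e),(1,e')\}$ where $e\neq e'$ have the same point.
\end{itemize}
The \emph{column links} are
\begin{itemize}
\item the pairs $\{(s,e),(s,e')\}$ where $s\geq4$ and $e\neq e'$, and
\item the pairs $\{(s(e),e),(s(e'),e')\}$ where $e\neq e'$ have the same line.
\end{itemize}
The rows of $X$ are indexed by the single cells and the row links. Its columns are indexed by the single cells and the column links. Each entry is the number of cells common to its row index and its column index. No pair is both a row link and a column link, so $X$ is binary. It is a product of two incidence matrices with inner dimension $r^2$ and it contains $I_{r^2}$, so its rank is $r^2$.

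Suppose that $X_{ij}=\ip{x_i}{y_j}$ in $\R^r\otimes\R^r$. The tensors $x_c$ and $y_c$ indexed by the cells then form dual bases. The tensor of a row link $\{c,c'\}$ must be $x_c+x_{c'}$, and that of a column link must be $y_c+y_{c'}$. Conversely, these choices reproduce $X$. Hence $X$ has a decomposition if and only if
\begin{quote}
$(\ast)$ there are dual bases $(x_c)$ and $(y_c)$ of rank-one tensors such that $x_c+x_{c'}$ has rank one for every row link, and $y_c+y_{c'}$ has rank one for every column link.
\end{quote}

\emph{A representation gives $(\ast)$.} Let the vectors $w_P\in\R^3$ represent the matroid, and let $h_\ell$ be a normal vector of the plane spanned by the line $\ell$. For $e=(P,\ell)$, choose a basis $w_{1,e},w_{2,e},w_{3,e}$ of $\R^3$ such that $w_{1,e}=w_P$ and the two vectors of index different from $s(e)$ span $h_\ell^\perp$. This is possible by the definition of $s(e)$. Complete it to a basis of $\R^r$ with the last $r-3$ unit vectors, and let $(h_{s,e})_s$ be the dual basis. Then $h_{s(e),e}$ is parallel to $h_\ell$, and $h_{s,e}$ does not depend on $e$ for $s\geq4$. Let $(z_e)$ be an orthonormal basis of $\R^r$. The tensors $x_{s,e}=w_{s,e}\otimes z_e$ and $y_{s,e}=h_{s,e}\otimes z_e$ satisfy $(\ast)$.

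\emph{Condition $(\ast)$ gives a representation.} Two tensors $x_c$ of the same slot are linked and independent, so they have parallel factors on exactly one side. This side is the same for all pairs of the slot. Indeed, if $x,x'$ agree on the left and $x,x''$ agree on the right, then $x',x''$ agree on neither side. The $r$ tensors of the slot $e$ therefore span a subspace $\R^r\otimes z_e$ or $z_e\otimes\R^r$. Two subspaces of opposite types intersect nontrivially, which is impossible because the $x_c$ are independent. So all slots have the same type, and we may assume that
\[
x_{s,e}=w_{s,e}\otimes z_e,
\]
where $(z_e)$ is a basis of $\R^r$, as is $(w_{s,e})_s$ for each $e$. By uniqueness of the dual basis, $y_{s,e}=h_{s,e}\otimes z_e'$, where $(z_e')$ is dual to $(z_e)$ and $(h_{s,e})_s$ is dual to $(w_{s,e})_s$.

The right factors of different slots are not parallel, so a link between two slots forces the left factors to be parallel. Up to scaling, for $e=(P,\ell)$, the vector $w_{1,e}=:w_P$ thus depends only on $P$, the vector $h_{s(e),e}=:h_\ell$ depends only on $\ell$, and the vectors $h_{s,e}$ with $s\geq4$ do not depend on $e$. These last $r-3$ vectors are independent and orthogonal to every $w_P$, so the $w_P$ lie in a common subspace of dimension three. By duality in the slot $(P,\ell)$,
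\[
\ip{w_P}{h_\ell}=0\quad\text{if and only if}\quad P\in\ell .
\]
Since each line misses a point, $h_\ell$ does not vanish on this subspace, so three points on a line give dependent vectors. For three points that are not on a line, the inner products with the three lines joining them in pairs form an invertible diagonal matrix, so their vectors are independent. Hence the $w_P$ represent the matroid.
\end{proof}

\end{document}
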